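# A Greedy Proof of Dominance for Color-Constrained Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the elements of a finite matroid carry real costs and $d$ colors, and seek a cheapest base that meets an exact quota for each color. Suppose ties are broken so that this base is unique for every feasible choice of quotas. The dominance theorem of Frederickson and Srinivas says that when one quota rises and no other does, the base keeps all its elements of that color. We give a short proof that uses only the greedy algorithm. The elements of over-represented colors are made dearer, one at a time, until the new quotas are met, and the color whose quota rose is never touched. The same procedure proves their overall minimum cost theorem and, when optima are unique, their description of the effect of changing one cost.

**Keywords.** auction, dominance, greedy algorithm, matroid intersection, partition matroid.

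## 1. Introduction

A cheapest base of a matroid can be found greedily. The problem is harder when the elements have colors $1,\dots,d$ and the base must have exactly $q_k$ elements of each color $k$. One example is a minimum spanning tree with a prescribed number of edges of each type. This is a weighted matroid intersection problem in which the second matroid is a partition matroid.

Gabow and Tarjan [GT] and Gusfield [G] treated two colors. Frederickson and Srinivas [FS] described how the solutions for different quotas are related for every $d$. Their central result, on which their static and on-line algorithms rest, is *dominance*: if optima are unique, and the quota of color $j$ rises while no other quota does, then no element of color $j$ leaves the solution. They deduce it from an *overall minimum cost* theorem, which says that a constrained optimum becomes an unconstrained one when a suitable constant is added to the costs in each color. Their proof starts from the two-color theory and passes through five more lemmas, on exchanges, convexity, tight sets and swap graphs. It then uses a double induction that contains a third induction along a swap sequence.

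We know of no other published proof of dominance. The general theory of weighted matroid intersection does offer a second route. The overall minimum cost theorem follows from Frank's weight-splitting theorem [F], or from the exchange-graph methods of Brezovec, Cornuéjols and Glover [BCG], and a further exchange argument then gives dominance. That route moves the work into the theory of augmenting paths, where one must show that several exchanges can be made at once.

Our proof needs neither the two-color case nor any intersection theorem, and it never makes more than one exchange at a time. We let the amounts added to the costs within a color differ by a small $\varepsilon$. Costs can then be raised one element at a time, while the greedy base stays exactly optimal for its own color counts. Raising over-represented colors leads from any such state to any feasible quotas, and dominance is read off by watching which colors are raised. The overall minimum cost theorem becomes a by-product, and is not used to prove dominance.

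The procedure is an ascending auction, and its ingredients are known. Such processes go back to Kelso and Crawford [KC] and to Bertsekas; see [BC] for auctions with classes of similar objects. The closest precedents are the matroid intersection auctions of Fujishige and Zhang [FZ] and Shigeno and Iwata [SI], which maintain two bases and an approximate weight splitting. Recent versions are due to Blikstad and Tu [BT] and Huang and Kobayashi [HK]. Our Lemma 1 is the familiar gross substitutes property, Lemma 2 is the usual $n\varepsilon$ estimate, and Lemma 3(b) parallels [BT, Claim 3.1]. Comparing two instances through an adjustment process, or restarting it from an old outcome, is also an established device in matching markets [C, BRR]. Our contribution is to see that a one-base version of the auction proves all three characterization theorems of [FS] directly. We do not revisit their algorithms or time bounds.

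Section 2 fixes terminology. Section 3 proves three lemmas and then the three theorems, which are numbered as in [FS]. Section 4 treats swap sequences and ties.

## 2. Definitions

Let $M$ be a matroid of rank $n$ on a finite set $E$, partitioned into color classes $E_1,\dots,E_d$. A *cost function* is a map $c:E\to\mathbb R$, extended to sets by summation. Write
$$colors(X)=(|X\cap E_1|,\dots,|X\cap E_d|).$$
A vector $\bar q$ is *feasible* if it equals $colors(B)$ for some base $B$. We say that $\bar q$ *$j$-dominates* $\bar p$ if $q_j>p_j$ and $q_k\le p_k$ for all $k\ne j$. The $k$-th unit vector is $\bar u_k$.

A *constrained minimum cost base* is a base that is cheapest among those with its *colors* vector. Call $c$ *tie-free* if there is only one such base for each feasible $\bar q$, and then denote that base by $B_{\bar q}$. The perturbed cost function for which [FS] state their theorems is tie-free. They also add expensive elements so that every color contains a base. We do not need these elements; if present, they are given a large finite cost.

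A *uniform cost adjustment* $\bar\delta\in\mathbb R^d$ replaces $c$ by the function $c_{\bar\delta}$ with $c_{\bar\delta}(e)=c(e)+\delta_k$ for $e\in E_k$. More generally, a *surcharge* is any function $s:E\to\mathbb R$. It is *$\varepsilon$-uniform* if $|s(e)-s(f)|\le\varepsilon$ whenever $e$ and $f$ have the same color. A number $\varepsilon>0$ is *small for $c$* if $n\varepsilon$ is less than every positive difference between the costs of two bases.

Fix an indexing of $E$. Given a cost function $w$, list $E$ by increasing cost, breaking ties by index. The *greedy base* $G(w)$ consists of the elements that are not in the span of their predecessors. It is independent, and its elements are exactly those at which the rank of the initial segment goes up. Thus it has $rank(P)$ elements in each initial segment $P$ of the list. So it is a base, and
$$|G(w)\cap P|\ \ge\ |X\cap P|\qquad\text{for every base } X \text{ and initial segment } P. \tag{1}$$
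By (1), the $i$-th element of $G(w)$ comes no later than the $i$-th element of $X$. Hence $G(w)$ is a base of minimum $w$-cost. These standard facts [E] are all the matroid theory we use.

## 3. Characterization results

We begin with two observations on greedy bases. The first limits the effect of raising one cost. The second shows that a nearly uniform surcharge always produces a constrained optimum.

**Lemma 1.** If $w'$ is obtained from $w$ by raising the cost of one element $e$, then $G(w)-e\subseteq G(w')$.

*Proof.* No element other than $e$ acquires a new predecessor. $\square$

**Lemma 2.** If $\varepsilon$ is small for $c$ and $s$ is $\varepsilon$-uniform, then $G(c+s)$ is a constrained minimum cost base with respect to $c$.

*Proof.* Let $G=G(c+s)$, and let $X$ be a base with $colors(X)=colors(G)$. Then
$$c(G)-c(X)\ \le\ s(X)-s(G)\ \le\ n\varepsilon .$$
The first inequality holds because $G$ minimizes $c+s$. The second follows by pairing the elements of $X$ with those of $G$, color by color. Since $\varepsilon$ is small, $c(G)\le c(X)$. $\square$

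The following procedure modifies a surcharge $s$ so as to steer the *current base* $G(c+s)$ toward given quotas.

> **Raise**$(\bar q)$: While some color $k$ has more than $q_k$ elements in the current base, *raise color $k$*: choose an element $e$ of least surcharge in $E_k$, whether in the base or not, and add $\varepsilon$ to $s(e)$.

**Lemma 3.** Let $\bar q$ be feasible and $\varepsilon>0$, and start Raise$(\bar q)$ from any $\varepsilon$-uniform surcharge. Then:

(a) The surcharge remains $\varepsilon$-uniform.

(b) Once the current base has at least $q_k$ elements of color $k$, it always does.

(c) The procedure halts, at a base with *colors* vector $\bar q$.

*Proof.* Part (a) holds because $\varepsilon$ is added to a least surcharge in its class. By Lemma 1, raising color $k$ lowers the count of color $k$ by at most one and lowers no other count. It is done only when that count exceeds $q_k$, which gives (b).

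Suppose the procedure runs forever. Let $S$ be the set of colors raised infinitely often, and $P$ the set of elements of the other colors. The surcharges on $P$ are eventually constant, and by (a) all the others tend to infinity. So there is a step at which $P$ is an initial segment, every color in $S$ has already been raised, and a color in $S$ is about to be raised. By (b), the current base $G$ then has at least $q_k$ elements of each color $k\in S$, and it has more for the color about to be raised. If $X$ is a base with $colors(X)=\bar q$, it follows that $|G-P|>|X-P|$. Thus $|G\cap P|<|X\cap P|$, contrary to (1).

When the procedure halts, no count exceeds its quota. The counts and the quotas both sum to $n$, so they are equal. $\square$

We now obtain the two main properties. Neither proof depends on the other.

**Theorem 1.** (Overall Minimum Cost) Let $c$ be any cost function and $B$ a constrained minimum cost base. Then $B$ is of minimum cost among all bases after some uniform cost adjustment.

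*Proof.* Take any $\varepsilon$ small for $c$, and run Raise$(colors(B))$ from $s=0$. By Lemmas 2 and 3, the final base $G$ has the same *colors* vector and the same $c$-cost as $B$. Let $\delta_k$ be the least final surcharge in $E_k$. For every base $X$,
$$c_{\bar\delta}(B)=c_{\bar\delta}(G)\le (c+s)(G)\le (c+s)(X)\le c_{\bar\delta}(X)+n\varepsilon .$$
Consider the linear program, in variables $\bar\delta$ and $t\ge0$, that minimizes $t$ subject to $c_{\bar\delta}(B)\le c_{\bar\delta}(X)+t$ for all bases $X$. Since $\varepsilon$ can be arbitrarily small, its infimum is $0$. A linear program with a finite infimum attains it, and this gives the adjustment. $\square$

**Theorem 2.** (Dominance) Let $c$ be tie-free, and let $\bar p$ and $\bar q$ be feasible vectors such that $\bar q$ $j$-dominates $\bar p$. Then $B_{\bar p}\cap E_j\subseteq B_{\bar q}$.

*Proof.* Take $\varepsilon$ small for $c$. Run Raise$(\bar p)$ from $s=0$, and then run Raise$(\bar q)$ from the resulting surcharge. By Lemmas 2 and 3, the second run starts at $B_{\bar p}$ and ends at $B_{\bar q}$.

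In that run, each color $k\ne j$ starts with $p_k\ge q_k$ elements, and by Lemma 3(b) it always has at least $q_k$. So color $j$ never has more than $n-\sum_{k\ne j}q_k=q_j$ elements, and is never raised. By Lemma 1, no element of color $j$ leaves the base. $\square$

A small example shows how a surplus travels. Take a graph on three vertices made of two pairs of parallel edges. One pair is a red edge $r$ of cost 1 and a blue edge $b_1$ of cost 2. The other is a blue edge $b_2$ of cost 1 and a green edge $g$ of cost 3. Start at the tree $\{r,b_2\}$ and ask for one blue and one green edge. Red is raised until $b_1$ replaces $r$. Red and blue then climb together, passing the surplus back and forth, until $g$ replaces $b_2$. Green, the dominating color, is never raised. Blue changes its edge even though its quota is unchanged.

The same lemmas describe what happens when a single cost changes.

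**Theorem 3.** Let $c$ and $c'$ be tie-free cost functions that differ only at an element $x$. Let $\bar q$ be feasible, and let $B'_{\bar q}$ be its constrained minimum cost base under $c'$. Then either $B'_{\bar q}=B_{\bar q}$, or
$$B'_{\bar q}=B_{\bar p}-e+f\qquad\text{with}\qquad \bar p=\bar q+\bar u_k-\bar u_l ,$$
where $e\in B_{\bar p}$ has color $k$, $f\notin B_{\bar p}$ has color $l$, and possibly $k=l$. In the second case:

1. If the cost of $x$ rose, then $e=x$, and $f$ is the cheapest element of color $l$ outside $B_{\bar p}$ that can replace $e$ in $B_{\bar p}$.
2. If the cost of $x$ fell, then $f=x$, and $e$ is the dearest element of color $k$ that $f$ can replace in $B_{\bar p}$.

*Proof.* Take $\varepsilon$ small for both $c$ and $c'$. Lemmas 2 and 3, applied to $c'$, give an $\varepsilon$-uniform $s$ with $G(c'+s)=B'_{\bar q}$. By Lemma 2, $G(c+s)=B_{\bar p}$ for some $\bar p$. By Lemma 1, $B_{\bar p}-x\subseteq B'_{\bar q}$ if the cost rose, and $B'_{\bar q}-x\subseteq B_{\bar p}$ if it fell.

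If the two bases coincide, then $\bar p=\bar q$. Otherwise they differ by one exchange, with $x$ in the stated role, and counting colors gives $\bar p$. A cheaper choice of $f$ in case 1, or a dearer choice of $e$ in case 2, would give a base with vector $\bar q$ and smaller $c'$-cost than $B'_{\bar q}$. $\square$

## 4. Swap sequences and ties

The proof in [FS] works by joining neighboring optima with what they call a *regular* swap sequence. Such a sequence can be read from our second run.

**Corollary.** Let $c$ be tie-free, and let $\bar p=\bar r+\bar u_k$ and $\bar q=\bar r+\bar u_j$ be feasible, with $k\ne j$. Then $B_{\bar p}$ can be transformed into $B_{\bar q}$ by at most $d-1$ single exchanges, passing only through constrained minimum cost bases. The colors removed are distinct, and each exchange after the first removes the color that the previous one inserted.

*Proof.* During the second run in the proof of Theorem 2, every color $l\ne j$ keeps at least $q_l=r_l$ elements, and color $j$ keeps its initial $r_j$. By Lemma 2, each base visited is therefore $B_{\bar r+\bar u_l}$ for some $l$. By Lemma 1, consecutive distinct bases differ by one exchange. Erasing the loops of this walk leaves a path through at most $d$ distinct bases. Its step from $B_{\bar r+\bar u_l}$ to $B_{\bar r+\bar u_{l'}}$ removes color $l$ and inserts color $l'$. $\square$

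Dominance also has a form for arbitrary costs. Let $B$ be any constrained minimum cost base, and let a feasible $\bar q$ $j$-dominate $colors(B)$. Then some constrained minimum cost base for $\bar q$ contains $B\cap E_j$. To see this, lower the cost of each element of $B$ by one number that is small for $c$. Now $B$ is the only optimum for its vector, and every constrained optimum for the new costs is one for $c$. With the new costs, the second run in the proof of Theorem 2 starts at $B$ and ends at the required base.

Finally, [FS] also use a lexicographic order on bases. It compares the unperturbed cost first, then convex functions $f_k$ of the color counts, and then element indices. The functions $f_k$ are chosen as part of a cost adjustment. This order selects the same bases $B_{\bar q}$ as their perturbation, taken at any sufficiently small scale, so Theorems 2 and 3 apply to it. For Theorem 1, take $\bar\delta$ for the unperturbed costs and put $f_k(i)=|i-q_k|$. Every tie between different *colors* vectors is then decided in favor of $\bar q$.
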